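# One Example per Neuron: A Sharp Threshold for Basin Selection in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The basin-selection account of grokking holds that, among the networks fitting a fixed training set, those with the smallest local learning coefficient (LLC) dominate the posterior and generalise. We show that in two-layer quadratic networks this selection has a sharp threshold, at one training example per hidden neuron. For modular addition with $N$ examples, width $K$ and $m$ outputs, the least LLC of the training loss is $(1+o(1))\frac m2\min\{K,N\}$. Above the threshold width, no interpolant has a smaller LLC than a smooth memoriser, and the posterior under a broad prior predicts at chance. Below it, smooth memorisers still exist but lose their posterior mass, and the normalised Bayes generalisation error falls from $1$ to $0$. When the labels are of low dimension compared with the number of examples per input symbol, we prove more. The LLC of every interpolant then bounds its test error, and posterior samples have test accuracy $1-o(1)$ already at polynomially small temperature. No genericity or non-defectivity assumption is used.

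## 1 Introduction

A network that groks fits its training data long before it predicts unseen data [1]. Its training loss therefore has zeros that memorise and zeros that generalise, and something must favour the second kind.

Cullen, Estan-Ruiz, Danait and Li [2] propose that the LLC does this. They study quadratic networks on modular addition and observe that the estimated LLC falls as test accuracy rises. They also derive two formulas. With the hidden layer frozen, the LLC is at most $pK/2$. At a generic, non-defective true parameter, it is $K(3p-1)/2$. These values belong to different models, and the second is the larger, so they do not establish the proposed ranking. Two questions remain. On one fixed training loss, does a generalising solution have a smaller LLC than a memorising one? Must a solution with a small LLC generalise?

Both questions call for lower bounds on the LLC at *every* zero of the training loss, including singular zeros that nobody has classified. We obtain such bounds from negative moments of the Gram determinant of the hidden features. The answers turn on whether $K<N$. The network can have many more parameters than constraints on both sides of this threshold.

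**Contributions.**

- In Section 4, we bound the LLC at all interpolants and find its minimum, exactly above the threshold and to leading order below it. Memorisers attain the minimum above the threshold. Below it, and for low-dimensional labels, the excess $2\lambda-mK$ counts active neurons.
- In Section 5, we show that this excess bounds the test error of each interpolant. For low-dimensional labels we deduce an all-or-nothing transition in posterior accuracy at $K=(1+o(1))N$.
- For the one-hot $p\times p$ table of [2], we prove the same threshold for the ranking of basins and for the Bayes generalisation error, and chance accuracy above it. High accuracy below the threshold remains open for that encoding.

## 2 Background

### 2.1 The local learning coefficient

**Volume.** Let $L\ge0$ be a polynomial and let $L(\theta)=0$. The LLC $\lambda(\theta)$ is defined by

$$\operatorname{vol}\{\theta'\in U:L(\theta')\le\varepsilon^2\}=\varepsilon^{2\lambda(\theta)+o(1)}\qquad(\varepsilon\to0),$$

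where $U$ is any sufficiently small neighbourhood of $\theta$ [3, 4].

**Basin selection.** Equivalently, $\int_Ue^{-\beta L}=\beta^{-\lambda(\theta)+o(1)}$ as $\beta\to\infty$. At low temperature, a basin with a smaller LLC therefore outweighs one with a larger LLC. Throughout this paper $L$ is a training loss, and the training set stays fixed as $\beta$ grows.

### 2.2 Related work

**Grokking.** Gromov [5] gives Fourier solutions of modular addition, and Mohamadi et al. [6] prove that quadratic networks with small weights generalise. Rubin et al. [7] describe grokking as a first-order transition using statistical physics. Kozyrev et al. [8] attribute it to entropy on the zero-loss set. Our positive results need no norm constraint and hold for arbitrarily broad priors.

**Learning coefficients.** Aoyagi and Watanabe [9] solve reduced-rank regression, which is the model obtained from ours by leaving the feature matrix unconstrained. For nonlinear networks, recent work gives upper bounds [10] and treats particular singularities [11]. Muta and Imaizumi [12] bound local covering numbers by the LLC of the population loss. Our bounds concern the training loss and hold on its whole zero set.

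**Random interpolators.** Buzaglo et al. [13] and Madhow and Wang [14] show that random interpolators generalise because unneeded neurons can be switched off. We use this idea in Lemma A.1. Yoshida et al. [15] prove zero error, for continuous inputs, once the sample size exceeds the codimension of the true parameter set. These arguments pay for every weight that is switched off, which here means about $mK$ weights, and they give no converse. We show that the competing interpolants pay this cost too, so it cancels.

**Techniques.** That enough self-convolutions regularise a polynomial map is the theme of Glazer and Hendel [16]. We need the asymptotically sharp number of convolutions, and find it by an entropic replacement argument in the spirit of Lindeberg. Our use of sign patterns for table completion follows Srebro, Alon and Jaakkola [17].

## 3 Problem Set-up

### 3.1 Model architecture

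Inputs are pairs $(a,b)\in\{0,\dots,n-1\}^2$ with $n\ge3$, and there are $m\le n$ outputs. Neuron $j$ has input weights $w_j=(g_j,h_j)\in\mathbb R^n\times\mathbb R^n$ and output weights $v_j\in\mathbb R^m$. On concatenated one-hot inputs, the network of [2] computes

$$f_\theta(a,b)=\sum_{j=1}^Kv_j\,\bigl(g_j(a)+h_j(b)\bigr)^2 .$$

The training set $S$ contains $N$ inputs. We write $\Delta$ for the largest number of them in one row or column of the table. For a target $y$, the loss and the posterior are

$$L_S(\theta)=\frac12\sum_{x\in S}|f_\theta(x)-y(x)|^2,\qquad \pi_{\beta,\sigma}(d\theta)\propto e^{-\beta L_S(\theta)-|\theta|^2/2\sigma^2}\,d\theta,\quad\sigma\ge1 .$$

Unlike [2], we do not centre the loss. An *interpolant* is a zero of $L_S$. It is *regular* if the Jacobian of $\theta\mapsto f_\theta|_S$ is onto, in which case the submersion theorem gives $\lambda=mN/2$. We also put

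$$k(\theta)=\#\{j:v_j\ne0\},\qquad \operatorname{err}_\tau(\theta)=n^{-2}\,\#\{x:|f_\theta(x)-y(x)|>\tau\}.$$

The letter $C$ denotes absolute constants.

### 3.2 Tasks and training sets

We allow any target that is computed by a *teacher* with $r\ge1$ neurons and weights in $[-1,1]$, and we assume $K\ge r$. The main examples are $y(a,b)=y_{(a+b)\bmod p}$, for an odd prime $p$, in three encodings.

- **(M1)** One-hot labels $y_c=e_c$ with $n=m=p$. This is the task of [2].
- **(M2)** One-hot labels with longer operands: $m=p\le n$.
- **(M3)** Selected Fourier modes of the one-hot label: $n=p$ and $y_c=(\cos\frac{2\pi lc}p,\sin\frac{2\pi lc}p)_{l\in\Omega}$, where $\emptyset\neq\Omega\subseteq\{1,\dots,\frac{p-1}2\}$ and $m=2|\Omega|$.

In each case we may take $r=4m$. Indeed, for odd $s$,

$$\mathbf 1\{a+b\equiv c \bmod s\}=\frac1s+\frac2s\sum_{l=1}^{(s-1)/2}\cos\frac{2\pi l(a+b-c)}s \tag{1}$$

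expands into at most $2s$ products $g(a)h(b)v(c)$. Similarly, (M3) expands into $2m$ products. Each product takes two neurons, because $4gh=(g+h)^2-(g-h)^2$.

The predicted class is $\arg\max_c\langle f_\theta(x),y_c\rangle$. It is correct whenever $|f_\theta(x)-y(x)|\le1/n$.

For a large absolute constant $C_0$, define the increasing function

$$\rho(t)=C_0\,\frac{nt}N\log\Bigl(2+\frac nt\Bigr).$$

We call $S$ *typical* if $N\ge9n\log n$ and the following hold.

- **(T1)** $\Delta\le N/n+3\sqrt{(N/n)\log n}$. In particular, $\Delta\le2N/n$.
- **(T2)** For all $k\ge1$ and $\tau\ge0$, every width-$k$ network that is within $\tau$ of $y$ at each point of $S$ has $\operatorname{err}_\tau\le\rho(k)$.

A uniformly random set of size $N\ge9n\log n$ is typical with probability at least $1-1/n$ (Lemma A.2).

## 4 The LLC on a Fixed Training Set

Our first bound holds for every training set. Let

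$$K_+=\bigl\lceil n\bigl(\Delta+3\sqrt{\Delta\log n}+10\log n\bigr)\bigr\rceil .$$

For typical $S$, we have $K_+=N+O(\sqrt{Nn\log n})$.

**Theorem 4.1 (Universal lower bound).** *Every interpolant satisfies*

$$\lambda(\theta)\ge\frac{mN}2\min\Bigl\{1,\frac K{K_+}\Bigr\}.$$

*In particular, if $K\ge K_+$, then every regular interpolant minimises the LLC.*

In narrower networks, the LLC distinguishes interpolants by their numbers of active neurons.

**Theorem 4.2 (The LLC counts active neurons).** *Let $\kappa=(N-K)/(4\Delta)$ and suppose that $\kappa>m$. Every interpolant satisfies*

$$(\kappa-m)\min\{k(\theta),4\Delta\}\;\le\;2\lambda(\theta)-mK\;\le\;2n\,k(\theta).$$

*The upper bound holds without the assumption on $\kappa$.*

These comparisons matter because memorisers exist well below $K=N$.

**Proposition 4.3 (Memorising basins).** *In (M1)–(M3), suppose that*

$$K\ge\min\bigl\{2m\Delta,\ \tfrac12n\Delta+Cn\sqrt\Delta\bigr\}+6n .$$

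*Then some regular interpolant predicts class $0$ at every input outside $S$.*

For typical $S$ with $N/(n\log n)\to\infty$, the required width is at most $(\frac12+o(1))N$. It is $o(N)$ when $m=o(n)$.

**Corollary 4.4 (Ranking of basins).** *In (M1)–(M3), let $S$ be typical.*

*(a) The least LLC of an interpolant is $\frac m2\bigl(\min\{K,N\}+O(\sqrt{Nn\log n})\bigr)$.*

*(b) Fix $\sigma$ and a sufficiently small neighbourhood $U$ of a regular interpolant. As $\beta\to\infty$, the mass $\pi_{\beta,\sigma}(U)$ tends to zero if $K<N-8n$, and stays bounded away from zero if $K\ge K_+$.*

**Remark 4.5.** For (M1), the competition proposed in [2] thus takes place whenever $K/N$ tends to a limit in $(\frac12,1)$ and $N/(p\log p)\to\infty$. There are memorisers with LLC $pN/2$, while the Fourier solution padded with inactive neurons has LLC $(1+o(1))pK/2$. For $K\ge K_+$, no generalising solution has a smaller LLC than these memorisers.

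Proofs are given in Appendices B–D.

## 5 From Memorisation to Generalisation

**Table 1.** The two phases of modular addition, for fixed $\eta>0$, $N\gg n\log n$ and $K\gg n$.

| | $K\le(1-\eta)N$ | $K\ge(1+\eta)N$ |
|---|---|---|
| Least LLC | $(1+o(1))\,mK/2$ | exactly $mN/2$ |
| Regular memorisers | lose their posterior mass | keep positive mass |
| Normalised Bayes error | $o(1)$ | $1-o(1)$ |
| Posterior test accuracy | $1-o(1)$ for low-dimensional labels | chance for broad priors |

### 5.1 Below the threshold

**Theorem 5.1 (Low LLC implies generalisation).** *Let $S$ be typical and $0<\eta<1$. Suppose that $K\le(1-\eta)N$ and $m\le\eta n/64$.*

*(a) Every interpolant satisfies*

$$\operatorname{err}_0(\theta)\le\rho\Bigl(1+\frac{10\,(2\lambda(\theta)-mK)}{\eta n}\Bigr).$$

*In particular, every minimiser of the LLC has $\operatorname{err}_0\le\rho(21r/\eta)$.*

*(b) For all $\sigma\ge1$ and $\beta\ge(n\sigma)^{C/\eta}$, with $\pi_{\beta,\sigma}$-probability at least $1-1/\beta$,*

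$$\operatorname{err}_{\beta^{-1/10}}(\theta)\le C\,\frac{nr}{\eta N}\log\Bigl(2+\frac nr\Bigr).$$

Part (a) applies to any interpolant, however it was found. The bound in (b) is the uniform-convergence rate for a network of the *teacher's* width, up to the factor $1/\eta$. The student may have on the order of $nN$ parameters.

### 5.2 Above the threshold

**Theorem 5.2 (No selection).** *Let $K\ge K_+$ and $x\notin S$.*

*(a) For every $\sigma$, the posterior probability that $|f_\theta(x)-y(x)|\le\beta^{-1/10}$ tends to $0$ as $\beta\to\infty$.*

*(b) In (M1)–(M3), the posterior probability of classifying $x$ correctly tends to $1/p$ as $\sigma\to\infty$, uniformly in $\beta\ge1$.*

Combining the two theorems gives the transition.

**Corollary 5.3 (All or nothing).** *Consider (M2) or (M3) with $n\to\infty$, typical $S$, $N\le n^2/2$ and $mn\log(2+n/m)=o(N)$. Fix $\eta\in(0,1)$ and let $\beta\ge(n\sigma)^{C/\eta}$. The expected accuracy of a posterior sample on the unseen inputs is*

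- *$1-o(1)$ if $K\le(1-\eta)N$, for every $\sigma\ge1$;*
- *$(1+o(1))/p$ if $K\ge(1+\eta)N$, for every sufficiently large $\sigma$, depending on the instance.*

For example, with a fixed training fraction of at most one half, this covers addition on $\mathbb Z_p\times\mathbb Z_p$ with any $o(p)$ Fourier modes of the label.

### 5.3 The Bayes generalisation error

Singular learning theory measures generalisation by predictive log-loss. For a held-out set $S'$ disjoint from $S$, define

$$\mathcal G(\beta)=\frac{-\log\int e^{-\beta L_{S'}}\,d\pi_{\beta,\sigma}}{\frac12m|S'|\log\beta}.$$

The numerator is the excess log-loss of the posterior predictive distribution on the held-out labels, relative to a predictor that knows $y$. In the limit $\beta\to\infty$, the value $1$ means that every held-out coordinate must be specified from scratch. The next result needs no restriction to low-dimensional labels.

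**Theorem 5.4.** *In (M1)–(M3), let $S$ and $S\cup S'$ be typical, with $1\le|S'|\le N$. For fixed $\sigma$, every limit point of $\mathcal G(\beta)$ as $\beta\to\infty$ equals*

$$\frac{\min\{K,N+|S'|\}-\min\{K,N\}}{|S'|}+O\Bigl(\frac{\sqrt{Nn\log n}}{|S'|}\Bigr).$$

When $\sqrt{Nn\log n}\ll|S'|\ll N$, this is a step from $0$ to $1$ at $K/N=1$. The results of this section are proved in Appendix E.

## 6 Conclusion

In quadratic networks, the LLC selects against smooth memorisers once there is asymptotically more than one example per neuron. For low-dimensional labels, this selection alone yields generalisation. In wider networks, memorisers already minimise the LLC, so any preference for the true rule must come from another source, such as weight decay.

**Limitations.** For (M1), we do not prove that posterior samples classify accurately below the threshold. Theorem 5.4 is a weaker statement. In that encoding, $2p$ extra neurons can corrupt every unseen output, and this is comparable to the width of the teacher. The prior scale in Theorem 5.2(b) is not quantified. Finally, our results concern equilibrium and exact LLCs. They do not bound the time that training takes, nor do they describe finite-temperature LLC estimators.

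## A Preliminaries

We use three standard results.

- **Finner's inequality [18].** Let $X_i\ge0$ be functions of independent variables, with each variable entering at most $\Delta$ of the $X_i$. Then $\mathbb E\prod_i X_i\le\prod_i(\mathbb EX_i^\Delta)^{1/\Delta}$.
- **The Gibbs variational inequality.** We have $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\gamma)+\log\mathbb E_\gamma e^\psi$, with equality when $\mu\propto e^\psi\gamma$.
- **Warren's bound, in the form of [19].** If $M\ge D$, then $M$ real polynomials of degree at most $d$ in $D$ variables have at most $(8edM/D)^D$ sign patterns in $\{-,0,+\}^M$.

**Notation.** Dividing the weights by $\sigma$ makes the prior standard Gaussian. It replaces $y$ by $\sigma^{-3}y$ and $\beta$ by $\varepsilon^{-2}$, where $\varepsilon=\beta^{-1/2}\sigma^{-3}$. Teacher weights remain in $[-1,1]$. We work in these coordinates, with $0<\varepsilon\le1$. Unmarked expectations are over the prior. Constants $C_*,c_*>0$ may depend on the instance but not on $\varepsilon$. For matrices, $|\cdot|$ is the Frobenius norm.

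Let $S_a=\{b:(a,b)\in S\}$ and $d_a=|S_a|$. Empty rows are ignored. For $w=(g,h)$, put

$$F(w)=\bigl((g(a)+h(b))^2\bigr)_{(a,b)\in S},\qquad t_a(w)=(g(a)+h(b))_{b\in S_a},\qquad T(w)=\bigoplus_at_a(w)t_a(w)^\top .$$

Write $F_j=F(w_j)$ and $G_k=\sum_{j\le k}F_jF_j^\top$, and let $Y\in\mathbb R^{S\times m}$ hold the labels. Define

$$Z^y=\mathbb E\,e^{-L_S/\varepsilon^2},\qquad Z_k=\mathbb E\exp\Bigl(-\frac1{2\varepsilon^2}\Bigl|\sum_{j\le k}F_jv_j^\top\Bigr|^2\Bigr).$$

Gaussian integration over $v_1,\dots,v_k$ gives, for any $R\in\mathbb R^{S\times m}$,

$$\mathbb E_v\exp\Bigl(-\frac{|\sum_{j\le k}F_jv_j^\top-R|^2}{2\varepsilon^2}\Bigr)=\det(I+\varepsilon^{-2}G_k)^{-m/2}\exp\Bigl(-\tfrac12\operatorname{tr}R^\top(\varepsilon^2I+G_k)^{-1}R\Bigr). \tag{2}$$

In particular, $Z_k=\mathbb E\det(I+\varepsilon^{-2}G_k)^{-m/2}$ and $Z^y\le Z_K$.

Let $\Lambda\in\mathbb R^{S\times m}$ have independent $N(0,\varepsilon^{-2})$ entries. Since $e^{-|X|^2/2\varepsilon^2}=\mathbb E_\Lambda e^{i\langle\Lambda,X\rangle}$,

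$$Z_k=\mathbb E_\Lambda\,\chi(\Lambda)^k,\qquad\chi(\Lambda)=\mathbb E_w\,e^{-|\Lambda^\top F(w)|^2/2}\in(0,1]. \tag{3}$$

We record two further facts. First, if $\mathbb E[e^{-L_S/\varepsilon^2};U]\le C_*\varepsilon^t$ for small $\varepsilon$, where $U$ is a neighbourhood of an interpolant $\theta$, then $2\lambda(\theta)\ge t$. Second, the forms $(g(a)+h(b))^2$ are linearly independent, because each has its own monomial $g(a)h(b)$. The feature matrix on any set of at most $K$ inputs therefore has full row rank almost surely. In particular, regular interpolants exist when $K\ge N$.

**Lemma A.1.** *For $r\le k\le K$, we have $Z^y\ge(nK)^{-Cnk}\,\varepsilon^{2nr+mk}\,Z_{K-k}$.*

*Proof.* Put $t=\varepsilon/(28Kn^2)$. Restrict each weight of the first $r$ neurons to lie within $t$ of the teacher's. For $r<j\le k$, require $|v_j|_\infty\le t$ and $|w_j|_\infty\le1$. This event has probability at least $(nK)^{-Cnk}\varepsilon^{2nr+mk}$.

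On this event, each output coordinate of each of these neurons is within $28t$ of its intended value. Their total output on $S$ is therefore $Y+E$ with $|E|\le\varepsilon$. The output $X$ of the remaining neurons has a symmetric law, so

$$\mathbb E_X e^{-|X+E|^2/2\varepsilon^2}\ge e^{-|E|^2/2\varepsilon^2}Z_{K-k}\ge e^{-1/2}Z_{K-k}.\qquad\square$$

**Lemma A.2.** *A uniformly random $S$ of size $N\ge9n\log n$ is typical with probability at least $1-1/n$.*

*Proof.* By the Chernoff bound for hypergeometric variables, each row or column violates (T1) with probability at most $n^{-3}$.

For (T2), fix $k$ and put $D=3nk+1$. If $D>n^2$, then $\rho(k)\ge1$. Otherwise, the error set is determined by the signs of the $n^2$ polynomials $|f_\theta(x)-y(x)|^2-\tau^2$, which have degree six in at most $D$ variables. There are thus at most $(48en^2/D)^D$ error sets. A fixed set of density above $\rho(k)$ is missed by $S$ with probability at most $e^{-\rho(k)N}$. For large $C_0$, the union bound is at most $e^{-D}$. Now sum over $k$. $\square$

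## B Proof of the Neuron-Counting Theorem

**Lemma B.1.** *Let $P$ be an orthogonal projection of $\mathbb R^S$ of rank $q$, and let $k\le4\Delta$. Fix $R$ and $v_1,\dots,v_k$ with $|v_j|\ge\delta$. Then*

$$\mathbb E_w\exp\Bigl(-\frac{|P(\sum_{j\le k}F_jv_j^\top-R)|^2}{2\varepsilon^2}\Bigr)\le\Bigl[(12\Delta)^{N/2}(\varepsilon/\delta)^q\Bigr]^{k/(4\Delta)}.$$

*Proof.* **Step 1.** Let $\psi$ be the characteristic function of $PF(w)$. By the Fourier representation and Hölder's inequality, the left side is at most

$$\mathbb E_\Lambda\prod_j|\psi(\Lambda v_j)|\le\prod_j\bigl(\mathbb E_\Lambda|\psi(\Lambda v_j)|^{4\Delta}\bigr)^{1/(4\Delta)}.$$

Now $|\psi|^{4\Delta}$ is the characteristic function of $P\Xi$, where $\Xi=\sum_{i\le2\Delta}(F(w_i)-F(w_i'))$ and the $w_i'$ are independent copies. Also, $\Lambda v_j\sim N(0,u^{-2}I)$ with $u=\varepsilon/|v_j|$. It therefore suffices to prove

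$$\mathbb E\,e^{-|P\Xi|^2/2u^2}\le(12\Delta)^{N/2}u^q. \tag{4}$$

**Step 2.** The vectors $z_i=(w_i+w_i')/\sqrt2$ and $z_i'=(w_i-w_i')/\sqrt2$ are independent standard Gaussians. Row $a$ of $\Xi$ equals $2\sum_it_a(z_i)\odot t_a(z_i')$, where $\odot$ is the entrywise product. Given the $z_i$, the vector $\Xi$ is thus a centred Gaussian. Keeping only the contribution of the $g$-coordinates of the $z_i'$, we see that its covariance dominates

$$A=\bigoplus_aA_a,\qquad A_a=\sum_{i\le2\Delta}t_a(z_i)t_a(z_i)^\top.$$

By interlacing, the compression of $A$ to the range of $P$ has determinant at least the product of the $q$ smallest eigenvalues of $A$. That product is at least $\det(I+A^{-1})^{-1}$. Finner's inequality now bounds the left side of (4) by

$$u^q\,\mathbb E\prod_a\det(I+A_a^{-1})^{1/2}\le u^q\prod_a\bigl(\mathbb E\det(I+A_a^{-1})^{\Delta/2}\bigr)^{1/\Delta}.$$

**Step 3.** The matrix $A_a$ is Wishart of dimension $d=d_a\le\Delta$, with $2\Delta$ degrees of freedom and scale $I+\mathbf 1\mathbf 1^\top$. Replacing the scale by $I$ lowers its eigenvalues, so we may replace $A_a$ by a standard Wishart matrix $B$.

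Tilting the density of $B$ by $(\det B)^{-\Delta/2}$ gives a standard Wishart matrix $B'$ with $\Delta$ degrees of freedom. Hence

$$\mathbb E\det(I+B^{-1})^{\Delta/2}=\mathbb E(\det B)^{-\Delta/2}\cdot\mathbb E\det(I+B')^{\Delta/2}.$$

The determinant of $B$ is a product of $d$ independent chi-squared variables, each with at least $\Delta+1$ degrees of freedom. Each contributes at most $2^{-\Delta/2}\sqrt\pi/\Gamma(\frac{\Delta+1}2)\le2$ to the first factor.

The diagonal entries of $B'$ are independent chi-squared variables with $\Delta$ degrees of freedom, whose $L^{\lceil\Delta/2\rceil}$-norms are at most $2\Delta$. By Hadamard's inequality, the second factor is at most $(3\Delta)^{d\Delta/2}$. Row $a$ therefore contributes at most $(12\Delta)^{d_a/2}$, which proves (4). $\square$

**Lemma B.2.** *Let $K<N$ and $\varepsilon\le\delta$. For any set $J$ of $k\le4\Delta$ neurons,*

$$\mathbb E\bigl[e^{-L_S/\varepsilon^2};\ |v_j|\ge\delta\text{ for all }j\in J\bigr]\le n^{Cnk}(\varepsilon/\delta)^{k\kappa}Z_{K-k}.$$

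*Proof.* Let $G=\sum_{j\notin J}F_jF_j^\top$, and let $P$ project onto its kernel. Then $P$ has rank at least $N-K$, and $(\varepsilon^2I+G)^{-1}\succeq\varepsilon^{-2}P$. Apply (2) to the neurons outside $J$, with $R=Y-\sum_{j\in J}F_jv_j^\top$. The result is at most

$$\det(I+\varepsilon^{-2}G)^{-m/2}\,e^{-|PR|^2/2\varepsilon^2}.$$

Since $P$ does not depend on the neurons in $J$, Lemma B.1 bounds the integral over $(w_j)_{j\in J}$. Its constant is at most $n^{Cnk}$ because $N\le n\Delta$. Integrating the determinant gives $Z_{K-k}$. $\square$

*Proof of Theorem 4.2.* Apply Lemma B.1 with one neuron and one output. Uniformly over projections of rank at least $N-K$, it gives $\Pr(|PF(w)|\le u)\le C_*u^\kappa$ for $u\le1$. Since $\kappa>m$, it follows that $\mathbb E|PF(w)|^{-m}\le C_*$.

For $l<K$, let $P_l$ project onto $\ker G_l$. The matrix determinant lemma gives

$$\det(I+\varepsilon^{-2}G_{l+1})\ge\varepsilon^{-2}|P_lF_{l+1}|^2\det(I+\varepsilon^{-2}G_l).$$

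Thus $Z_{l+1}\le C_*\varepsilon^mZ_l$, and so $Z_l\le C_*\varepsilon^{ml}$ for all $l\le K$.

Let $k=\min\{k(\theta),4\Delta\}$. Near $\theta$, some fixed $k$ neurons have $|v_j|\ge\delta>0$. Lemma B.2 yields $2\lambda(\theta)\ge k\kappa+m(K-k)$, which is the lower bound.

For the upper bound, move all output weights, and the input weights of the active neurons, by at most $c_*\varepsilon$. Let the other input weights range over a fixed small ball. On this set $L_S\le\varepsilon^2$, and its volume is at least $c_*\varepsilon^{mK+2nk(\theta)}$. $\square$

## C Proof of the Universal Lower Bound

**Proposition C.1.** *If $K\ge K_+$, then $\mathbb E(\det G_K)^{-n/2}<\infty$.*

The proof shows that a feature $FF^\top$ is as useful as a $1/n$ chance of adding the whole tangent block $T$. It then shows that $\Delta$ tangent blocks fill $\mathbb R^S$. Relative entropy pays for the degenerate cases in both steps.

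For $A\succeq0$, write $\ell(A)=\frac12\log\det(I+\varepsilon^{-2}A)$. This function is nonnegative and monotone.

**Lemma C.2.** *Let $s>n$. Uniformly in $h$, $A\succeq0$ and $\varepsilon$, with $F=F(g,h)$ and $T=T(g,h)$,*

$$\mathbb E_g\exp\Bigl(\ell(A+T)-\ell(A)-s\bigl[\ell(A+FF^\top)-\ell(A)\bigr]\Bigr)\le C_*.$$

*Proof.* Let $\Psi(g)=(\varepsilon^2I+A)^{-1/2}F(g,h)$, which is a quadratic map on $\mathbb R^n$. Since $(D_gF)(D_gF)^\top=4T$, the integrand equals

$$(1+|\Psi|^2)^{-s/2}\det\bigl(I+\tfrac14D\Psi\,D\Psi^\top\bigr)^{1/2}.$$

By the Cauchy–Binet formula, the last factor is at most $1$ plus the sum of the absolute values of all square minors of $D\Psi$.

Consider a minor with rows $I$ and columns $J$, of size $l\le n$. Fix the coordinates of $g$ outside $J$, and bound the Gaussian density of $g_J$ by $1$. By Bézout's theorem, each value of $g_J\mapsto\Psi_I$ has at most $2^l$ nondegenerate preimages. The area formula gives

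$$\int(1+|\Psi_I|^2)^{-s/2}\,|\det D_J\Psi_I|\,dg_J\le2^l\int_{\mathbb R^l}(1+|u|^2)^{-s/2}\,du<\infty.$$

Summing over the minors proves the lemma. $\square$

*Proof of Proposition C.1.* Take $m=n$ in the definition of $Z_k$. Put

$$M=K-3,\qquad M'=M-\Delta,\qquad\nu=M'/n-2,\qquad s=M'/\nu>n.$$

The assumption $K\ge K_+$ gives $\nu\ge\Delta+\sqrt{6\Delta\log n}+6\log n$.

Let $\gamma$ be the standard Gaussian law of $(w_1,\dots,w_M)$, and let $\mu\propto e^{-n\ell(G_M)}\gamma$. The law $\mu$ is exchangeable. Its density with respect to $\gamma$ is bounded, so all the expectations below are finite.

Expand $\mathrm{KL}(\mu\|\gamma)$ by the chain rule, in the order $h_1,\dots,h_M,g_1,\dots,g_M$. Let $b_j\ge0$ and $c_j\ge0$ be the terms belonging to $h_j$ and $g_j$, and put $H_h=\sum_j b_j$ and $H_g=\sum_j c_j$. Then

$$-\log Z_M=H_h+H_g+n\,\mathbb E_\mu\ell(G_M). \tag{5}$$

For $0\le k\le M'$ and $0\le i\le\Delta$, define

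$$\phi(k,i)=\mathbb E_\mu\,\ell\Bigl(\sum_{j=1}^iT(w_j)+\sum_{j=\Delta+1}^{\Delta+k}F_jF_j^\top\Bigr).$$

By exchangeability, any two disjoint index sets of these sizes give the same value.

**Step 1: replacing features by tangent blocks.** Let $k<M'$, $i<\Delta$ and $j=\Delta+k+1$. Condition on all the $h$'s and on $g_1,\dots,g_{j-1}$. This fixes the matrix $A$ appearing in $\phi(k,i)$. Apply the Gibbs inequality to the conditional law of $g_j$, with the exponent of Lemma C.2, and average. We obtain

$$\phi(k,i+1)-\phi(k,i)-s\bigl[\phi(k+1,i)-\phi(k,i)\bigr]\le c_j+C_*.$$

Equivalently,

$$\phi(k+1,i)\ge\Bigl(1-\frac1s\Bigr)\phi(k,i)+\frac1s\,\phi(k,i+1)-\frac{c_j+C_*}s.$$

For $i=\Delta$, monotonicity gives $\phi(k+1,\Delta)\ge\phi(k,\Delta)$. Iterating these inequalities, with $B\sim\mathrm{Bin}(M',1/s)$, yields

$$\phi(M',0)\ge\mathbb E\,\phi(0,\min\{B,\Delta\})-H_g/s-C_*.$$

The mean of $B$ is $\nu$, and $(\nu-\Delta)^2\ge6\nu\log n$. The Chernoff bound gives $\Pr(B<\Delta)\le n^{-3}$. Since $\phi\ge0$,

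$$\mathbb E_\mu\ell(G_M)\ge\phi(M',0)\ge(1-n^{-3})\,\phi(0,\Delta)-H_g/s-C_*. \tag{6}$$

**Step 2: the tangent blocks fill the space.** Fix $j>\Delta$. The block structure of $T$ and exchangeability give

$$\phi(0,\Delta)\ge N\log\frac1\varepsilon+\sum_a\mathbb E_\mu\log\bigl|\det\bigl(t_a(w_1),\dots,t_a(w_{d_a-1}),t_a(w_j)\bigr)\bigr|.$$

Write $h^a$ for the restriction of $h$ to $S_a$, so that $t_a(w)=g(a)\mathbf 1+h^a$. The determinant equals $D_a\cdot(g_j(a)-\zeta_a)$, where

$$D_a=\det(h_1^a,\dots,h_{d_a-1}^a,\mathbf 1)$$

is almost surely nonzero, and $\zeta_a$ depends only on the $h$'s and on $g_1,\dots,g_\Delta$.

For a standard normal variable $X$, we have $\sup_\zeta\mathbb E|X-\zeta|^{-1/2}<\infty$. The Gibbs inequality for the conditional law of $g_j$ therefore gives

$$\sum_a\mathbb E_\mu\log|g_j(a)-\zeta_a|\ge-2c_j-C_*.$$

To bound $D_a$, let $e_{a,0},\dots,e_{a,d_a-1}$ be the orthonormal Gram–Schmidt basis of $\mathbf 1,h^a_1,\dots,h^a_{d_a-1}$. For $1\le l<d_a$, let $E_{a,l}=\operatorname{span}(\mathbf 1,h_1^a,\dots,h_{l-1}^a)$. Then $|D_a|\ge\prod_l\operatorname{dist}(h_l^a,E_{a,l})$. Exchanging the indices $l$ and $j$ gives

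$$\mathbb E_\mu\log\operatorname{dist}(h_l^a,E_{a,l})=\mathbb E_\mu\log\operatorname{dist}(h_j^a,E_{a,l})\ge\mathbb E_\mu\log|\langle h_j^a,e_{a,l}\rangle|.$$

These bases are determined by $h_1,\dots,h_\Delta$. For fixed bases and a standard Gaussian $h$, Finner's inequality gives

$$\mathbb E\prod_a\prod_{l\ge1}|\langle h^a,e_{a,l}\rangle|^{-1/(\Delta+1)}\le\prod_a\bigl(\mathbb E|X|^{-\Delta/(\Delta+1)}\bigr)^{(d_a-1)/\Delta}\le C_*.$$

The Gibbs inequality for the conditional law of $h_j$ now yields $\sum_a\mathbb E_\mu\log|D_a|\ge-(\Delta+1)b_j-C_*$. Averaging over the $M'$ choices of $j$, we conclude that

$$\phi(0,\Delta)\ge N\log\frac1\varepsilon-\frac{(\Delta+1)H_h+2H_g}{M'}-C_*. \tag{7}$$

**Step 3: balancing the entropy.** Combine (5)–(7), using $nN\le n^3$:

$$-\log Z_M\ge(nN-1)\log\frac1\varepsilon+\Bigl(1-\frac{n(\Delta+1)}{M'}\Bigr)H_h+\Bigl(1-\frac ns-\frac{2n}{M'}\Bigr)H_g-C_*.$$

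The coefficient of $H_h$ is nonnegative, and the coefficient of $H_g$ is zero by the choice of $s$. Hence $Z_M\le C_*\varepsilon^{nN-1}$.

**Step 4: removing the last power of $\varepsilon$.** Taking $\varepsilon=1/R$ in (3), we get

$$\int_{|\Lambda|\le R}\chi^M\,d\Lambda\le C_*R\qquad(R\ge1).$$

The coordinates of $F$ are linearly independent quadratic forms. So some coordinate of $\Lambda^\top F$ is a quadratic form with an eigenvalue $\xi$ satisfying $|\xi|\ge c_*|\Lambda|$. Condition on the other eigendirections, and use $\sup_\zeta\mathbb E e^{-(\xi X^2+\zeta)^2/2}\le C|\xi|^{-1/2}$. This gives $\chi(\Lambda)\le C_*|\Lambda|^{-1/2}$.

The integral of $\chi^K=\chi^M\chi^3$ over $R\le|\Lambda|\le2R$ is therefore at most $C_*R^{-1/2}$. Summing over dyadic $R$ shows that $\chi^K$ is integrable. By (3), $Z_K\le C_*\varepsilon^{nN}$, that is, $\mathbb E\det(\varepsilon^2I+G_K)^{-n/2}\le C_*$. Monotone convergence finishes the proof. $\square$

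*Proof of Theorem 4.1.* Let $m\le n$. For $K\ge K_+$, Proposition C.1 gives $Z_K\le\varepsilon^{mN}\,\mathbb E(\det G_K)^{-m/2}\le C_*\varepsilon^{mN}$. For $K<K_+$, Jensen's inequality in (3) gives $Z_K\le Z_{K_+}^{K/K_+}$. In both cases

$$Z^y\le Z_K\le C_*\,\varepsilon^{mN\min\{1,K/K_+\}}, \tag{8}$$

which bounds the LLC of every interpolant from below. $\square$

## D Memorising Basins and Their Ranking

*Proof of Proposition 4.3.* We construct a family of neurons whose total output is zero and whose Jacobian on $S$ is onto. Given such a family, add the teacher, which has at most $4n$ neurons. For each row $a$, add the two neurons $w=(e_a,\pm u_a)$, $v=\pm ty_0/4$, where $u_a$ is the indicator of the complement of $S_a$. These contribute nothing on $S$ and contribute $ty_0$ elsewhere. Set any remaining neurons to zero. For large $t$, the result is the required interpolant.

Call vectors in $\mathbb R^n$ *generic* if any $\Delta$ of them span after restriction to any set of at most $\Delta$ coordinates.

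**First construction.** Take generic $g_1,\dots,g_\Delta$. For each $i$ and each output $c$, use two neurons with $w=(g_i,0)$ and $v=\pm e_c$. Their outputs cancel. Their derivatives in $h(b)$ are $\pm2g_i\otimes e_b\otimes e_c$, and these span $\mathbb R^{S\times m}$. This uses $2m\Delta$ neurons.

**Second construction.** Call a table *additive* if it is a function of $a$ plus a function of $b$. The $2n$ neurons with input weights $(e_a,0)$ and $(0,e_b)$ realise every additive table, linearly in their output weights. After including them, we may work modulo additive tables, both for the output and for the Jacobian. A neuron then outputs $2g\otimes h\otimes v$.

Choose an odd integer $s\in[\sqrt\Delta,\sqrt\Delta+2]$. Put $q=\lceil n/s\rceil$ and $d=\min\{q,\lceil\Delta/(2s)\rceil+1\}$. Index both the columns and the outputs by $\mathbb Z_q\times\mathbb Z_s$, reading surplus basis vectors as zero. For each $(\alpha,\alpha')\in\mathbb Z_q^2$ with $\alpha'-\alpha\in\{1,\dots,d\}$, take fresh vectors $(g_l)_{l\in\mathbb Z_s}$ from one generic family, and use the $s^2$ neurons

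$$g=g_{i'-i},\qquad h=e_{(\alpha,i)},\qquad v=e_{(\alpha',i')}\qquad(i,i'\in\mathbb Z_s).$$

Their total output is the image of the addition tensor of $\mathbb Z_s$ under a linear map in each factor. By (1), at most $2s$ further neurons cancel it.

The derivatives in $v$ give $g_l\otimes e_{(\alpha,i)}\otimes\mathbb R^m$ for all $l,i$. The derivatives in $h$ give $g_l\otimes\mathbb R^n\otimes e_{(\alpha',i')}$ for all $l,i'$. Now fix a column $b$ and an output $c$. At least $2d-1$ pairs $(\alpha,\alpha')$ have $b$ in block $\alpha$ or $c$ in block $\alpha'$. The image of the Jacobian thus contains $g\otimes e_b\otimes e_c$ for $(2d-1)s\ge\Delta$ generic vectors $g$, so the Jacobian is onto.

The number of neurons is at most $qd(s^2+2s)+2n\le\frac12n\Delta+Cn\sqrt\Delta$. $\square$

*Proof of Corollary 4.4.* By Theorem 4.2, the teacher padded with inactive neurons has $2\lambda\le mK+2nr=m(K+8n)$. If $K\ge N$, a regular interpolant has $2\lambda=mN$. In the other direction,

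$$N\min\{1,K/K_+\}\ge\min\{K,N\}-(K_+-N).$$

Theorem 4.1 now gives (a).

Lemma A.1 with $k=K$ gives $Z^y\ge c_*\varepsilon^{m(K+8n)}$. A small neighbourhood $U$ of a regular interpolant contributes $\mathbb E[e^{-L_S/\varepsilon^2};U]\asymp\varepsilon^{mN}$. Together with (8), these estimates prove (b). They also give

$$c_*\,\varepsilon^{m(\min\{K,N\}+8n)}\le Z^y\le C_*\,\varepsilon^{m(\min\{K,N\}-(K_+-N))}. \tag{9}$$

$\square$

## E Proofs of the Generalisation Theorems

*Proof of Theorem 5.1.* By (T1), $\kappa\ge\eta n/8$, and hence $\kappa-m\ge\eta n/10$. Since $\Delta\ge N/n$, we also have $\rho(4\Delta)\ge1$.

(a) Theorem 4.2 gives

$$\min\{k(\theta),4\Delta\}\le\frac{10\,(2\lambda(\theta)-mK)}{\eta n}.$$

If the minimum is $4\Delta$, the claimed bound is at least $1$. Otherwise, apply (T2) with width $\max\{1,k(\theta)\}$. For a minimiser of the LLC, comparison with the padded teacher gives $2\lambda-mK\le2nr$.

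(b) Put $k=\lceil128r/\eta\rceil$. We prove the bound $\rho(k)$, so we may assume $k\le4\Delta$. Consider three events, in the rescaled coordinates:

1. at least $k$ neurons have $|v_j|\ge\sqrt\varepsilon$;
2. $|\theta|^2\ge\varepsilon^{-1/4}$;
3. $L_S\ge\varepsilon$.

The first event is empty if $k>K$. Otherwise, sum Lemma B.2 over the sets $J$, with $\delta=\sqrt\varepsilon$, and divide by the bound of Lemma A.1. The factor $Z_{K-k}$ cancels. Since $K\le n^2$, the posterior probability of the event is at most

$$n^{Cnk}\,\varepsilon^{k\kappa/2-2nr-mk}\le\bigl(n^C\varepsilon^{\eta/32}\bigr)^{nk}\le\varepsilon^{\eta nk/64}\le\varepsilon^3.$$

Here we used that $2nr$ and $mk$ are each at most $k\eta n/64$, and that $\varepsilon\le n^{-C'/\eta}$ for a large constant $C'$.

Lemma A.1, applied with all $K$ neurons, gives $Z^y\ge\exp(-Cn^3\log(n/\varepsilon))$. The second event has prior probability at most $2^{3nK/2}\exp(-\varepsilon^{-1/4}/4)$. On the third event, the likelihood is at most $e^{-1/\varepsilon}$. Each of the two therefore has posterior probability at most $\varepsilon^3$. The three probabilities sum to at most $3\varepsilon^3\le1/\beta$.

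Outside these events, delete all neurons with $|v_j|<\sqrt\varepsilon$. This changes each output by at most $2\sqrt\varepsilon\,|\theta|^2\le2\varepsilon^{1/4}$. The pruned network has fewer than $k$ neurons and is within $4\varepsilon^{1/4}$ of the target on $S$. By (T2), it is within this distance on all but a fraction $\rho(k)$ of the table. On those inputs the full network has error at most $6\varepsilon^{1/4}$. In the original units this is $6\sigma^{9/4}\beta^{-1/8}\le\beta^{-1/10}$. $\square$

*Proof of Theorem 5.2.* We use rescaled coordinates, in which $Y=\sigma^{-3}Y_0$ for a fixed matrix $Y_0$. Write $G=G_K$. By (2), the posterior density of $W=(w_j)$ with respect to the prior is proportional to

$$\det(\varepsilon^2I+G)^{-m/2}\exp\bigl(-\tfrac12\operatorname{tr}Y^\top(\varepsilon^2I+G)^{-1}Y\bigr).$$

This is dominated by $(\det G)^{-m/2}$, which is integrable by Proposition C.1. In (a), $\varepsilon\to0$ with $Y$ fixed. In (b), $(\varepsilon,Y)\to(0,0)$ uniformly in $\beta\ge1$. In both cases, dominated convergence shows that the posterior law of $W$ converges in total variation to an absolutely continuous law.

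Let $\Phi=(F_1,\dots,F_K)$, and let $\varphi\in\mathbb R^K$ hold the features at $x$. Given $W$, the output $f_\theta(x)$ is Gaussian, with mean $Y^\top(\varepsilon^2I+G)^{-1}\Phi\varphi$ and covariance $\varsigma_\varepsilon^2I_m$, where

$$\varsigma_\varepsilon^2=\varphi^\top\bigl(I-\Phi^\top(\varepsilon^2I+G)^{-1}\Phi\bigr)\varphi .$$

As $\varepsilon\to0$, the number $\varsigma_\varepsilon$ decreases to the distance $\varsigma_0$ from $\varphi$ to the row space of $\Phi$. Since $K\ge N+1$, we have $\varsigma_0>0$ almost surely. The conditional probability of any shrinking ball therefore tends to zero, which proves (a).

In (b), the conditional law tends in total variation to $N(0,\varsigma_0^2I_m)$. The vectors $y_c$ are distinct and are permuted cyclically by an orthogonal map. Under the limiting law, ties therefore have probability zero and all $p$ classes are equally likely. $\square$

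*Proof of Theorem 5.4.* The integral $\int e^{-\beta L_{S'}}d\pi_{\beta,\sigma}$ is the value of $Z^y$ for $S\cup S'$ divided by its value for $S$. Apply (9) to both sets. For each of them, (T1) shows that $K_+$ exceeds the size of the set by $O(\sqrt{Nn\log n})$, and the term $8n$ is at most of this order. Finally, $\log(1/\varepsilon)=\frac12\log\beta+3\log\sigma$. Dividing by $\frac12m|S'|\log\beta$ and letting $\beta\to\infty$ gives the result. $\square$
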